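\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\hd}{\widehat{\mathbf{d}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\SOL}{\mathrm{SOL}(\hA,\hd,q)}

\begin{document}
\title{\large\textbf{A Short Existence Proof for Extended Horizontal\\ Tensor Complementarity Problems with $\mathbb{EHE}$ Tensors of Even Order}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharma and Vetrivel proved that the extended horizontal tensor complementarity problem (EHTCP) has a nonempty compact solution set whenever it is given by an $\mathbb{EHE}$ tensor of even order. We prove this theorem by applying the Borsuk--Ulam theorem once, to an explicit map on a ball in $\R^n$, without homotopies or degree computations. We also give short proofs of their degree criterion for $\mathbb{EHR}_0$ tensors, their finiteness theorem for strong $\mathbb{EHND}$ tensors, and their uniqueness theorem for strong $\mathbb{EHP}$ tensors.
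\end{abstract}

\section{Introduction}
Given matrices $A_0,\dots,A_k\in\R^{n\times n}$ $(k\ge1)$, positive vectors $d_1,\dots,d_{k-1}\in\R^n$ and $q\in\R^n$, the \textit{extended horizontal linear complementarity problem} (EHLCP) asks for $x_0,\dots,x_k\in\R^n$ with
\begin{gather*}
A_0x_0=q+\sum_{j=1}^kA_jx_j,\\
x_0\wedge x_1=0,\qquad (d_j-x_j)\wedge x_{j+1}=0\quad(1\le j\le k-1),
\end{gather*}
where $\wedge$ is the componentwise minimum. Sznajder and Gowda \cite{SG} characterized its unique solvability. Yadav and Palpandi \cite[Theorem 4.9]{YP} proved its solvability under a condition that generalizes strict semimonotonicity. More recently, Li and Wu \cite{LW} rewrote the EHLCP as one piecewise linear equation in $\R^n$, in order to obtain iterative methods and error bounds.

Replacing linear maps by the homogeneous maps $x\mapsto\A x^{m-1}$ of tensors of order $m$ leads to tensor complementarity problems \cite{SQ}. The horizontal problem of this kind (HTCP), which corresponds to $k=1$, is due to Yadav, Sharma and Palpandi \cite{YSP}. Li and Tang \cite{LT} studied the finiteness of its solution set. For general $k$ one obtains the \textit{extended horizontal tensor complementarity problem} (EHTCP) of Sharma and Vetrivel \cite{SV}. Their main existence result \cite[Theorem 4.4]{SV} is the following; the tensor classes are recalled in Definition \ref{classes}.
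\begin{quote}
\textit{If $m$ is even and $(\A_0,\dots,\A_k)$ is an $\mathbb{EHE}$ tensor, then the EHTCP has a nonempty compact solution set for every $q$ and all positive $d_1,\dots,d_{k-1}$.}
\end{quote}

The proof in \cite{SV}, which is the only earlier one we know, takes place in $\R^{(k+1)n}$. It defines a degree for the problem and combines a boundedness theorem with three homotopies. These remove $q$, the vectors $d_j$, and the tensors $\A_1,\dots,\A_k$ in turn. The product formula then leaves the degree of $x\mapsto\A_0x^{m-1}$, which is nonzero by Borsuk's theorem on odd maps. In this paper we do the following.
\begin{enumerate}
\item[(i)] We prove the above theorem from one norm estimate and one application of the Borsuk--Ulam theorem in $\R^n$ (Theorem \ref{main}). The idea is to damp the substitution of Li and Wu, so that the resulting map is odd on a large sphere and has no zero where the damping acts. The proof also shows that, for even $m$, only the pair $(\A_0,\A_k)$ has to be an $\mathbb{EHE}$ tensor (Corollary \ref{pair}).
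\item[(ii)] Our proof bypasses the criterion of \cite{SV} for $\mathbb{EHR}_0$ tensors of nonzero degree. We prove that criterion separately by one bounded perturbation (Theorem \ref{degree}).
\item[(iii)] We recover the finiteness theorem of \cite{SV} for strong $\mathbb{EHND}$ tensors, with the sharp bound $(k+1)^n$, and its uniqueness theorem for strong $\mathbb{EHP}$ tensors (Theorems \ref{finite} and \ref{unique}).
\end{enumerate}

Section \ref{prelim} fixes the notation and states the two topological facts that we use. Section \ref{problem} recalls the problem and the tensor classes. The existence results are proved in Subsection \ref{existence}, and the finiteness and uniqueness results in Subsection \ref{counting}. Section \ref{conclusions} concludes the paper.

\section{Preliminaries}\label{prelim}
We fix integers $m\ge2$ and $n,k\ge1$, and adopt the following notation.
\begin{enumerate}
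\item[(i)] $[k]=\{1,\dots,k\}$, $[0]=\emptyset$, and $e$ is the vector of all ones.
\item[(ii)] For $x,y\in\R^n$, the minimum $x\wedge y$, the product $x\ast y$, the positive part $x^+$ and all inequalities are taken componentwise. Thus $x\wedge y=0$ means that $x\ge0$, $y\ge0$ and $x\ast y=0$.
\item[(iii)] $\Theta=(\R^n)^{k+1}$. For $\x=(x_0,\dots,x_k)\in\Theta$ we put $\|\x\|=\|x_0\|+\dots+\|x_k\|$, with the Euclidean norm on $\R^n$.
\item[(iv)] $\mathbb{T}(m,n)$ is the set of real tensors $\A=(a_{i_1\dots i_m})$ of order $m$ and dimension $n$, and
\[
(\A x^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}.
\]
The identity tensor $\mathcal I$ satisfies $(\mathcal Ix^{m-1})_i=x_i^{m-1}$.
\end{enumerate}

\subsection{Topological Tools}
The only result quoted in the proof of the main theorem is the Borsuk--Ulam theorem, in its form for a ball.

\begin{theorem}[Borsuk--Ulam]\label{BU}
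Let $B\subseteq\R^n$ be a closed ball of positive radius centred at $0$. If $G:B\to\R^n$ is continuous and $G(-z)=-G(z)$ for all $z\in\partial B$, then $G$ has a zero in $B$.
\end{theorem}

Indeed, otherwise $G/\|G\|$ would be a continuous map from $B$ to the unit sphere that is odd on $\partial B$, and no such map exists \cite[Theorem 2.1.1]{Mat}.

In Theorem \ref{degree}, and nowhere else, we use the \textit{nearness property} of the Brouwer degree, a standard consequence of homotopy invariance (see \cite[Section 2.1]{FP}). Let $\Omega\subseteq\Theta$ be bounded and open, and let $\Psi,\Gamma:\overline\Omega\to\Theta$ be continuous with $\|\Gamma-\Psi\|<\|\Psi\|$ on $\partial\Omega$. Then $\deg(\Gamma,\Omega,\zero)=\deg(\Psi,\Omega,\zero)$. If this integer is nonzero, then $\Gamma$ has a zero in $\Omega$.

\section{The Extended Horizontal Tensor Complementarity Problem}\label{problem}
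From now on, $\hA=(\A_0,\dots,\A_k)$ is a tuple of tensors in $\mathbb{T}(m,n)$, $\hd=(d_1,\dots,d_{k-1})$ is a tuple of vectors in $\R^n$ with positive entries, and $q\in\R^n$. We define $F:\Theta\to\R^n$ and a closed cone $K\subseteq\Theta$ by
\begin{gather*}
F(\x)=\A_0x_0^{m-1}-\sum_{j=1}^k\A_jx_j^{m-1},\\
K=\{\x\in\Theta:\ x_j\ge0\text{ and }x_0\ast x_j\le0\text{ for all }j\in[k]\}.
\end{gather*}

\begin{definition}[{\cite[Definition 3.1]{SV}}]
The solution set $\SOL$ of the EHTCP consists of all $\x\in\Theta$ that satisfy $F(\x)=q$ and
\begin{gather}
x_0\wedge x_1=0,\label{first}\\
(d_j-x_j)\wedge x_{j+1}=0\quad\text{for all }j\in[k-1].\label{chain}
\end{gather}
\end{definition}

This set is closed, being defined by continuous equations. The next observation appears in \cite[Lemma 3.1]{YP} and \cite[Lemma 3.2]{SV}.

\begin{lemma}\label{inK}
If $\x\in\SOL$, then $x_0\wedge x_j=0$ for all $j\in[k]$. In particular, $\x\in K$.
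\end{lemma}
\begin{proof}
The vectors $x_0,\dots,x_k$ are nonnegative by \eqref{first} and \eqref{chain}. If $(x_0)_i>0$, then $(x_1)_i=0$. Since $(d_j)_i>0$, Eq.~\eqref{chain} then gives $(x_2)_i=0,\dots,(x_k)_i=0$ in turn.
\end{proof}

\subsection{Structured Tensors for the EHTCP}
In terms of $F$ and $K$, the classes that we need read as follows.

\begin{definition}[{\cite[Definition 3.3]{SV}}]\label{classes}
The tuple $\hA$ is called
\begin{enumerate}
\item[(i)] an $\mathbb{EHR}_0$ tensor if $F(\x)=0$ and $x_0\wedge x_j=0$ for all $j\in[k]$ imply $\x=\zero$;
\item[(ii)] an $\mathbb{EHE}$ tensor if $F(\x)=0$ and $\x\in K$ imply $\x=\zero$;
\item[(iii)] an $\mathbb{EHP}$ tensor if $F(\x)=0$ and $x_0\ast x_j\le0$ for all $j\in[k]$ imply $\x=\zero$;
\item[(iv)] a strong $\mathbb{EHP}$ tensor if $F(\x)=F(\y)$ and $(x_0-y_0)\ast(x_j-y_j)\le0$ for all $j\in[k]$ imply $\x=\y$;
\item[(v)] a strong $\mathbb{EHND}$ tensor if $F(\x)=F(\y)$ and $(x_j-y_j)\ast(x_l-y_l)=0$ for all $0\le j<l\le k$ imply $\x=\y$.
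\end{enumerate}
\end{definition}

A strong $\mathbb{EHP}$ tensor is an $\mathbb{EHP}$ tensor (take $\y=\zero$), and an $\mathbb{EHP}$ tensor is an $\mathbb{EHE}$ tensor. Theorem \ref{main} below therefore covers both of these classes.

\section{Properties of the Solution Set of the EHTCP}

\subsection{Existence Results}\label{existence}
We begin with the main theorem.

\begin{theorem}[{\cite[Theorem 4.4]{SV}}]\label{main}
Suppose that $m$ is even and $\hA$ is an $\mathbb{EHE}$ tensor. Then, for all $\hd$ and $q$, the set $\SOL$ is nonempty and compact.
\end{theorem}

\begin{proof}
\textit{Step 1: a bound.} By hypothesis, $\|F\|$ has a positive minimum $c$ on the compact set $\{\x\in K:\|\x\|=1\}$. Homogeneity gives $\|F(\x)\|\ge c\|\x\|^{m-1}$ on $K$, so there is $R>0$ such that
\begin{equation}\label{bound}
\x\in K\ \text{ and }\ \|F(\x)\|\le\|q\|\quad\Longrightarrow\quad\|\x\|\le R.
\end{equation}
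By Lemma \ref{inK}, the closed set $\SOL$ is therefore compact.

\textit{Step 2: a substitution.} For $z\in\R^n$ with $\|z\|\le R+1$, put
\[
t=t(z)=\min\{1,\,R+1-\|z\|\}\in[0,1],
\]
and define $\x=\x(z)$, which depends continuously on $z$, by
\begin{align*}
x_0&=tz^+-z,\\
x_j&=d_j\wedge(tz^+-x_1-\dots-x_{j-1})\qquad(j\in[k-1]),\\
x_k&=tz^+-x_1-\dots-x_{k-1}.
\end{align*}
No $x_j$ with $j\in[k]$ exceeds what remains of $tz^+$ at its turn, so $x_1,\dots,x_k$ are nonnegative with sum $tz^+$. This has three consequences.
\begin{enumerate}
\item[(a)] Eq.~\eqref{chain} holds. Indeed, $x_j\le d_j$, and if $(x_j)_i<(d_j)_i$, then $(x_1+\dots+x_j)_i=tz_i^+$, so $(x_{j+1})_i=0$.
\item[(b)] $\x\in K$. Indeed, if $z_i\le0$, then $(x_j)_i=0$ for all $j\in[k]$, and if $z_i>0$, then $(x_0)_i=(t-1)z_i\le0$.
\item[(c)] $\|z\|\le\|\x\|$, because $z=x_1+\dots+x_k-x_0$.
\end{enumerate}

\textit{Step 3: a zero.} Let $G(z)=F(\x(z))-t(z)q$. On the sphere $\|z\|=R+1$ we have $t=0$ and $\x=(-z,0,\dots,0)$. There $G(z)=\A_0(-z)^{m-1}$, which is odd in $z$ because $m$ is even. By Theorem \ref{BU}, $G$ vanishes at some $z$, and at this point $F(\x)=tq$. Now (b), (c) and \eqref{bound} give $\|z\|\le\|\x\|\le R$, so $t=1$. Hence $F(\x)=q$, and \eqref{first} holds because $x_0=(-z)^+$ and $0\le x_1\le z^+$. Together with (a), this shows that $\x\in\SOL$.
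\end{proof}

\begin{remark}
For $t=1$, the substitution in Step 2 and the identity in (c) are those of Li and Wu \cite[Lemma 2.1 and Theorem 3.1]{LW}. If also $k=1$, this is the classical splitting $z=z^+-(-z)^+$ behind the normal map \cite{Rob}. Replacing a homotopy parameter by a cutoff function is a familiar device in degree-free proofs of the Leray--Schauder alternative (see \cite{GD}). The use of the oddness of $x\mapsto\A_0x^{m-1}$ comes from \cite{YSP,SV}. What we add is the damped substitution $\x(z)$. It stays in the cone $K$ on which the hypothesis is made, so the single bound \eqref{bound} serves for both compactness and existence.
\end{remark}

\begin{example}
As noted in \cite[Example 4.5]{SV}, the theorem fails for odd $m$. For $n=k=1$ and odd $m$, the map $F(\x)=x_0^{m-1}+x_1^{m-1}$ vanishes only at $\zero$ and never takes the value $q=-1$.
\end{example}

The same proof works under a weaker hypothesis.

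\begin{corollary}\label{pair}
Suppose that $m$ is even and the pair $(\A_0,\A_k)$ is an $\mathbb{EHE}$ tensor, while $\A_1,\dots,\A_{k-1}$ are arbitrary. Then, for all $\hd$ and $q$, the set $\SOL$ is nonempty and compact.
\end{corollary}
\begin{proof}
The $\mathbb{EHE}$ hypothesis entered the above proof only through \eqref{bound}, which was applied only to points with $0\le x_j\le d_j$ for all $j\in[k-1]$. For such points of $K$, the inequality $\|F(\x)\|\le\|q\|$ bounds $\|\A_0x_0^{m-1}-\A_kx_k^{m-1}\|$ by a constant. The estimate of Step 1, applied to the pair $(\A_0,\A_k)$, then bounds $x_0$ and $x_k$. So \eqref{bound} holds at these points for a suitable $R$.
\end{proof}

For instance, for even $m$ the corollary applies to $(\mathcal I,\mathcal O,\mathcal I)$, where $\mathcal O$ is the zero tensor. This tuple is not even an $\mathbb{EHR}_0$ tensor, since $F(0,e,0)=0$.

We turn to the degree criterion, which allows $m$ to be odd. If $\hA$ is an $\mathbb{EHR}_0$ tensor, then the map $\Psi:\Theta\to\Theta$ given by
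\[
\Psi(\x)=\bigl(x_0\wedge x_1,\ x_0\wedge x_2,\ \dots,\ x_0\wedge x_k,\ F(\x)\bigr)
\]
vanishes only at $\zero$. Following \cite{SV}, we write $\deg(\hA)=\deg(\Psi,\Omega,\zero)$, where $\Omega$ is any bounded open set containing $\zero$.

\begin{theorem}[{\cite[Theorems 4.2 and 4.3]{SV}}]\label{degree}
Suppose that $\hA$ is an $\mathbb{EHR}_0$ tensor. Then, for all $\hd$ and $q$, the set $\SOL$ is compact, and it is nonempty if $\deg(\hA)\ne0$.
\end{theorem}
\begin{proof}
Obtain $\Gamma$ from $\Psi$ by replacing $F(\x)$ with $F(\x)-q$ and, for each $j\in[k-1]$, the block $x_0\wedge x_{j+1}$ with
\[
\bigl(x_0+\arctan(d_j-x_j)\bigr)\wedge x_{j+1},
\]
where $\arctan$ acts componentwise. The zero set of $\Gamma$ is $\SOL$. To check this, assume \eqref{first}, which both systems contain, and fix $i\in[n]$. If $(x_0)_i=0$, then the $i$th components of the new blocks vanish exactly when those of \eqref{chain} do, since $\arctan$ preserves signs. If $(x_0)_i>0$, then $(x_1)_i=0$, and by induction on $j$ both sets of conditions say that $(x_2)_i=\dots=(x_k)_i=0$.

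Since $\arctan$ is bounded, so is $\Gamma-\Psi$. Let $c>0$ be the minimum of $\|\Psi\|$ on the unit sphere. Each block of $\Psi$ is positively homogeneous of degree at least one, so $\|\Psi(\x)\|\ge c\|\x\|$ for $\|\x\|\ge1$. Hence there is $r>0$ such that $\|\Gamma(\x)-\Psi(\x)\|<\|\Psi(\x)\|$ whenever $\|\x\|\ge r$. All zeros of $\Gamma$ therefore lie in the ball $\|\x\|<r$. If $\deg(\hA)\ne0$, the nearness property provides such a zero.
\end{proof}

\subsection{Finiteness and Uniqueness Results}\label{counting}
The next result is \cite[Theorem 4.11]{SV} with an explicit bound. Its proof adapts the classical counting of complementary cones for the linear complementarity problem \cite{Mur}.

\begin{theorem}\label{finite}
Suppose that $\hA$ is a strong $\mathbb{EHND}$ tensor. Then, for all $\hd$ and $q$, the set $\SOL$ has at most $(k+1)^n$ elements.
\end{theorem}
\begin{proof}
For a solution $\x$ and $i\in[n]$, let $\sigma(i)$ be the largest $j\in[k]$ with $(x_j)_i>0$, and let $\sigma(i)=0$ if there is none. Then $(x_j)_i=0$ for $j>\sigma(i)$. If $\sigma(i)\ge1$, downward induction in \eqref{chain} gives $(x_j)_i=(d_j)_i$ for $1\le j<\sigma(i)$. In that case $(x_1)_i>0$, so $(x_0)_i=0$. Thus $\sigma(i)$ determines $(x_j)_i$ for every $j\ne\sigma(i)$.

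Consequently, two solutions $\x,\y$ with the same $\sigma$ satisfy $(x_j-y_j)\ast(x_l-y_l)=0$ for $j\ne l$. As $F(\x)=q=F(\y)$, they coincide. The number of maps $\sigma:[n]\to\{0,\dots,k\}$ is $(k+1)^n$.
\end{proof}

\begin{example}
The bound is attained. Let $m$ be even and $\A_j=(-1)^j\mathcal I$ for $0\le j\le k$. This is a strong $\mathbb{EHND}$ tensor, because the coordinates decouple and $s\mapsto s^{m-1}$ is injective on $\R$. Take $d_j=e$ and $q=e/2$. Given any $\sigma:[n]\to\{0,\dots,k\}$, put $(x_{\sigma(i)})_i=2^{-1/(m-1)}$ and $(x_j)_i=1$ for $1\le j<\sigma(i)$, and let all other entries be zero. These $(k+1)^n$ points are distinct solutions.
\end{example}

Uniqueness now follows as in \cite{SV}.

\begin{theorem}[{\cite[Theorem 4.14]{SV}}]\label{unique}
Suppose that $\hA$ is a strong $\mathbb{EHP}$ tensor. Then, for all $\hd$ and $q$, the set $\SOL$ has exactly one element.
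\end{theorem}
\begin{proof}
If $m$ were odd, then $\x=(e,0,\dots,0)$ and $\y=-\x$ would violate Definition \ref{classes}(iv). So $m$ is even, and Theorem \ref{main} gives a solution. If $\x$ and $\y$ are solutions, then $F(\x)=F(\y)$, and Lemma \ref{inK} yields
\[
(x_0-y_0)\ast(x_j-y_j)=-x_0\ast y_j-y_0\ast x_j\le0\qquad(j\in[k]).
\]
Hence $\x=\y$.
\end{proof}

\section{Conclusions}\label{conclusions}
For an $\mathbb{EHE}$ tensor of even order, the nonemptiness and compactness of the solution set of the EHTCP follow from a norm bound on the cone $K$ and the Borsuk--Ulam theorem in $\R^n$. The argument needs the $\mathbb{EHE}$ property only for the pair formed by the first and last tensors. Short direct arguments also give the degree criterion for $\mathbb{EHR}_0$ tensors, the sharp bound $(k+1)^n$ on the number of solutions for strong $\mathbb{EHND}$ tensors, and unique solvability for strong $\mathbb{EHP}$ tensors.

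\end{document}
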